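# A Short Convergence Proof for Newton's Method with Proximal Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Newton method that stalls on a system of nonsmooth equations can be restarted by solving proximally perturbed systems. Billups (1996) showed that the resulting algorithm reaches any prescribed accuracy in finitely many steps, provided the function is globally Lipschitz and pseudo-monotone at one of its zeros. This paper gives a short proof of that theorem, using one inequality for the perturbations and one for the Newton step, and no nonsmooth calculus. We assume that the smallest trial steplength is small enough and that the freely chosen perturbation parameters stay bounded. The original proof uses stronger forms of both conditions without listing them in the theorem, and examples show that neither can be omitted.

## 1 Introduction

Complementarity problems are often solved by writing them as equations $H(x)=0$ and applying a damped Newton method with merit function $\theta(x):=\frac12\|H(x)\|^2$. Such a method can stall far from any solution. A remedy was introduced by Billups & Ferris (1997) and developed for general reformulations by Billups (1996). When the Newton method (the inner algorithm) stalls, an outer algorithm applies it to a sequence of proximally perturbed equations until a better starting point appears.

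The main result of that report (Billups 1996, Theorem 5.2) says that this procedure terminates if $H$ is Lipschitz continuous and pseudo-monotone at a solution. Its proof has two parts. The first (Lemma 4.10 and Proposition 4.11) shows that strongly perturbed equations are always solved. It expands $\theta$ by the nonsmooth mean value theorem and chain rule of Clarke (1983) and compares generalized Jacobians along a segment. The second (Proposition 5.1) shows that inexact solutions of these equations make progress. It bounds an auxiliary sequence by a subsequence argument and then derives a contradiction from a lower bound on the distance between successive iterates. This is the only proof of the theorem that we know. We have not been able to compare it with the later journal article (Billups 2000).

The usual theory of the proximal point algorithm does not cover the second part, because $H$ need not be monotone and the errors need not be summable. Rockafellar (1976) assumes both monotonicity and summability. Zaslavski (2011) and Le, Mordukhovich & Théra (2026) allow nonsummable errors for monotone operators. Brito, Lara & Yuan (2026) work with the same one-point condition as we do, but require either summable errors or a strong form of that condition.

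We replace each part by a direct estimate. In Section 3 we group the error of a proximal step with the *old* iterate and measure progress by the residual rather than by the length of the step. One squaring then gives an inequality that telescopes, and the auxiliary sequence and the lower bound on the steps both disappear. In Section 4 we estimate the residual vector rather than the merit function, and only at the smallest trial steplength. The triangle inequality then does the work of the nonsmooth calculus.

These devices are familiar individually. Grouping the error with the old iterate appears in Eckstein (1998) and Brito et al. (2026), and summing squared residuals goes back at least to Brézis & Lions (1978). Residual estimates for damped Newton steps are standard (Eisenstat & Walker 1994), and the bound we use on the linearization error is that of Alphonse, Dvurechensky, Papadopoulos & Sirotenko (2025, Lemma 2.1). The algorithms, the error tolerance and the division of the proof into two parts are due to Billups. Our contribution is the shorter argument.

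Section 5 combines the two estimates to prove the theorem. It also states two conditions on the parameters, which are weaker than those used in the original proof. Section 6 shows that the theorem is false if either condition is dropped, and that the parameter choices in Billups's solver PROXI satisfy both.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $\langle\cdot,\cdot\rangle$ is the inner product. Superscripts index sequences of vectors and subscripts index sequences of scalars. For $F:\mathbb R^n\to\mathbb R^n$ we write $\theta_F:=\frac12\|F\|^2$, so that $\theta=\theta_H$.

## 2 Background

Let $H:\mathbb R^n\to\mathbb R^n$. A typical example is $H_i(x)=\min(x_i,f_i(x))$, whose zeros solve the nonlinear complementarity problem for $f$. We make no use of this structure, nor of semismoothness.

**Definition 2.1** *The function $H$ is* pseudo-monotone at a solution $x^*$ *if $H(x^*)=0$ and*

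$$\langle H(y),y-x^*\rangle\ge 0\qquad\text{for all } y\in\mathbb R^n. \tag{1}$$

This is Assumption 3.2 of Billups (1996), since the premise $\langle H(x^*),y-x^*\rangle\ge0$ in the definition of pseudo-monotonicity always holds at a zero.

For $\lambda>0$ and a centering point $\bar x$, the perturbed function is

$$H^{\lambda,\bar x}(x):=H(x)+\lambda(x-\bar x).$$

The B-subdifferential $\partial_BF(x)$ of a Lipschitz function $F$ is the set of limits of Jacobians of $F$ along sequences of differentiability points tending to $x$. It is nonempty by Rademacher's theorem. If $H$ has Lipschitz constant $L$, then its Jacobians have norm at most $L$, and those of $H^{\lambda,\bar x}$ differ from them by $\lambda I$. Passing to limits,

$$\text{every } V\in\partial_BH^{\lambda,\bar x}(x) \text{ has the form } V=A+\lambda I \text{ with } \|A\|\le L. \tag{2}$$

## 3 The Proximal Perturbation Strategy

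The strategy takes $y^{j+1}$ to be an approximate zero of the perturbed function centered at $y^j$. The next proposition shows that the merit function then tends to zero on average. It does not require $H$ to be continuous.

**Proposition 3.1** *Let $H$ be pseudo-monotone at a solution $x^*$. Suppose that $0<\lambda_j\le\Lambda$, that $0\le\eta_j\to0$, and that*

$$\left\|H^{\lambda_j,y^j}(y^{j+1})\right\|\le\frac{\lambda_j\eta_j}{1+\|y^j\|},\qquad j=0,1,\ldots \tag{3}$$

*Then $\frac1N\sum_{j=1}^N\theta(y^j)\to0$ as $N\to\infty$.*

**Proof** Put $e^j:=H^{\lambda_j,y^j}(y^{j+1})/\lambda_j$, so that

$$(y^{j+1}-x^*)+H(y^{j+1})/\lambda_j=(y^j-x^*)+e^j .$$

Put $r_j:=\|y^j-x^*\|$ and $c:=1+\|x^*\|$. Since $r_j\le c(1+\|y^j\|)$, condition (3) gives $r_j\|e^j\|\le c\eta_j$ and $\|e^j\|\le\eta_j$. Take squared norms in the identity above. The cross term on the left is nonnegative by (1), so

$$r_{j+1}^2+\frac{2}{\Lambda^2}\,\theta(y^{j+1})\le r_j^2+2c\eta_j+\eta_j^2. \tag{4}$$

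Summing over $j<N$ gives

$$\frac{2}{\Lambda^2}\sum_{j=1}^{N}\theta(y^j)\le r_0^2+\sum_{j=0}^{N-1}(2c\eta_j+\eta_j^2),$$

and the right side is $o(N)$ because $\eta_j\to0$. □

The same inequality yields the report's result on exact solves (Billups 1996, Theorem 3.3). We record it here, although it is not needed later.

**Corollary 3.2** *In Proposition 3.1, suppose also that $H$ is continuous and that every $\eta_j$ is $0$. Then $\{y^j\}$ has accumulation points, and all of them are zeros of $H$. If $H$ is pseudo-monotone at one of them, then $\{y^j\}$ converges to it.*

**Proof** By (4), $\{r_j\}$ is nonincreasing and $\sum_j\theta(y^j)<\infty$. Hence $\{y^j\}$ is bounded and $H(y^j)\to0$, which gives the first claim. For the second, take that accumulation point as $x^*$. Then $\{r_j\}$ is nonincreasing and has a subsequence tending to $0$. □

## 4 The Inner Algorithm

The inner algorithm, shown in Figure 1, is a damped form of the generalized Newton method of Qi (1993). Its parameters are $\rho,\sigma\in(0,1)$ and a positive integer $m_{max}$. We denote the smallest trial steplength by

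$$\tau:=\rho^{m_{max}}\in(0,1).$$

**Figure 1: Inner Algorithm**

> **Step 1** [Initialization] The inputs are a Lipschitz function $F$, a point $z$, and a tolerance $tol>0$.
>
> **Step 2** [Direction] Pick any $V\in\partial_BF(z)$. If $V$ is singular, report failure and return $z$. Otherwise solve $Vd=-F(z)$.
>
> **Step 3** [Steplength] Find the largest $t\in\{1,\rho,\ldots,\rho^{m_{max}}\}$ for which
> $$\theta_F(z+td)\le(1-2\sigma t)\,\theta_F(z). \tag{5}$$
> If there is none, report failure and return $z$. Otherwise replace $z$ by $z+td$.
>
> **Step 4** [Termination] If $\theta_F(z)<tol$, return $z$. Otherwise go to Step 2.

Each accepted step multiplies $\theta_F$ by at most $\max(0,1-2\sigma\tau)<1$. Thus the inner algorithm never increases $\theta_F$, and after finitely many steps it either fails or meets its tolerance. We now show that a large perturbation rules out failure.

**Proposition 4.1** *Let $H$ have Lipschitz constant $L$, and let $\tau<2(1-\sigma)$. There is a number $\bar\lambda$, depending only on $L$, $\sigma$ and $\tau$, such that the inner algorithm never fails on $F=H^{\lambda,\bar x}$ when $\lambda\ge\bar\lambda$, whatever the centering point, starting point and tolerance.*

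**Proof** The condition on $\tau$ is equivalent to $(1-\tau)^2<1-2\sigma\tau$. We can therefore choose $\bar\lambda>L$ so that, for all $\lambda\ge\bar\lambda$,

$$\Bigl(1-\tau+\frac{2L\tau}{\lambda-L}\Bigr)^2\le1-2\sigma\tau. \tag{6}$$

Fix such a $\lambda$, a point $z$, and $V=A+\lambda I\in\partial_BF(z)$ as in (2). Since $\|Vw\|\ge(\lambda-L)\|w\|$ for all $w$, the matrix $V$ is nonsingular and $\|d\|\le\|F(z)\|/(\lambda-L)$. Using $\lambda d=-F(z)-Ad$, we have

$$F(z+\tau d)=(1-\tau)F(z)+\bigl[H(z+\tau d)-H(z)-\tau Ad\bigr].$$

The bracket has norm at most $2L\tau\|d\|$, so

$$\|F(z+\tau d)\|\le\Bigl(1-\tau+\frac{2L\tau}{\lambda-L}\Bigr)\|F(z)\|.$$

By (6), the steplength $t=\tau$ satisfies (5). Hence neither Step 2 nor Step 3 can fail. □

## 5 The Outer Algorithm

Figure 2 restates the outer algorithm of Billups (1996). The point returned in Step 3 is its final iterate.

**Figure 2: Outer Algorithm**

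> **Step 1** [Initialization] The inputs are $x^0\in\mathbb R^n$, $\epsilon>0$, $\delta>0$, $\mu\in(0,1)$ and $M>1$. Put $k=0$.
>
> **Step 2** [Unperturbed attempt] Let $\tilde x$ be the output of the inner algorithm for $F=H$, started at $x^k$ with $tol=\epsilon$.
>
> **Step 3** [Termination] If $\theta(\tilde x)<\epsilon$, stop and return $\tilde x$.
>
> **Step 4** [Perturbation] Put $\theta_{best}=\theta(\tilde x)$, $y^0=\tilde x$ and $j=0$. Pick $\lambda_0>0$ and positive numbers $\eta_j\downarrow0$.
>
> **Step 4a** Let $\tilde y$ be the output of the inner algorithm for $F=H^{\lambda_j,y^j}$, started at $y^j$ with $tol=\frac12\bigl(\lambda_j\eta_j/(1+\|y^j\|)\bigr)^2$.
>
> **Step 4b** If $\tilde y$ misses this tolerance, replace $\lambda_j$ by any number in $[\lambda_j+\delta,\,M(\lambda_j+\delta)]$ and repeat Step 4a.
>
> **Step 4c** If $\theta(\tilde y)\le\mu\theta_{best}$, put $x^{k+1}=\tilde y$, increase $k$ by one, and go to Step 2. Otherwise put $y^{j+1}=\tilde y$, pick $\lambda_{j+1}>0$, increase $j$ by one, and go to Step 4a.

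We impose the following conditions on the parameters.

**Assumption 5.1**

*(a) $\rho^{m_{max}}<2(1-\sigma)$.*

*(b) For each execution of Step 4 there is a constant $B$ such that every value picked in Step 4c satisfies $\lambda_{j+1}\le\max(B,\lambda_j)$.*

Part (a) is automatic when $\sigma\le\frac12$. Part (b) holds if the values picked in Step 4c are bounded, or if that step never raises the parameter.

Neither condition is listed in Theorem 5.2 of Billups (1996), but its proof uses a stronger form of each. It invokes Proposition 4.11 of the report, which requires $\rho^{m_{max}}<1-\sigma$. It also takes every $\lambda_j$ to be at most $M(\bar\lambda+\delta)$, a bound that Step 4c does not enforce. The following theorem therefore covers every case that the original proof does.

**Theorem 5.2** *Let $H:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and pseudo-monotone at a solution, and let Assumption 5.1 hold. Then for every $x^0$ and every $\epsilon>0$, the outer algorithm stops at a point with $\theta<\epsilon$, after finitely many inner iterations in all.*

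**Proof** Every call of the inner algorithm is finite. Consider one execution of Step 4, in which $\theta_{best}\ge\epsilon>0$. By Proposition 4.1, Step 4b raises $\lambda_j$ only when $\lambda_j<\bar\lambda$. It then adds at least $\delta$ and produces a value of at most $M(\bar\lambda+\delta)$. Thus Step 4c is reached for each $j$. By Assumption 5.1(b) and induction, no parameter value exceeds the largest of $B$, $M(\bar\lambda+\delta)$ and the initial $\lambda_0$.

If this execution never ended, it would generate an infinite sequence satisfying (3), with $\theta(y^j)>\mu\theta_{best}$ for all $j$. This contradicts Proposition 3.1. So it ends, and it does so with

$$\theta(x^{k+1})\le\mu\,\theta(\tilde x)\le\mu\,\theta(x^k).$$

Hence $\theta(x^k)\le\mu^k\theta(x^0)$, and Step 3 stops the algorithm no later than the first $k$ for which $\mu^k\theta(x^0)<\epsilon$. □

## 6 Choice of Parameters

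The examples below are not part of the proof. They show that neither half of Assumption 5.1 can be removed. In both, $n=1$ and $H$ is nondecreasing, has Lipschitz constant $1$, and vanishes at $0$. In particular, (1) holds with $x^*=0$.

**Example 6.1** Take any $\rho$, $\sigma$ and $m_{max}$ that violate part (a). Let $H(x)=\log\bigl((1+e^x)/2\bigr)$, $x^0=1$ and $\epsilon\le\theta(1)$. Let $F$ be $H$ or any $H^{\lambda,1}$. Then $F$ is smooth and strictly convex, with $F(1)>0$ and $F'(1)>0$. The Newton direction $d$ at $1$ therefore satisfies

$$F(1+td)>(1-t)F(1)\ge0\qquad\text{for } 0<t\le1.$$

Every trial steplength has $t\ge2(1-\sigma)$, so $(1-t)^2\ge1-2\sigma t$ and (5) fails. Each call of the inner algorithm thus returns the point $1$, and the outer algorithm never stops, however the $\lambda_j$ are picked. The threshold in part (a) is therefore sharp.

**Example 6.2** Let $H(x)=\min(x,1)$, $x^0=3$, $\epsilon\le\frac12$ and $\sigma\le\frac12$, so that part (a) holds. Since $H'(3)=0$, Step 2 of the outer algorithm returns $\tilde x=3$. Now pick $\lambda_j=2^{j+1}$, in violation of part (b). On $(1,\infty)$ the perturbed function is $1+\lambda_j(y-y^j)$, and one full Newton step finds its zero $y^{j+1}=y^j-1/\lambda_j$. Thus $y^j=2+2^{-j}$ and $\theta(y^j)=\frac12$ for all $j$, so the algorithm never stops.

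Finally, the parameter choices reported for PROXI (Billups 1996, Section 6) satisfy Assumption 5.1. The solver uses $\sigma=0.01$, which gives part (a), and it multiplies the perturbation parameter by $0.9$ after a success, which gives part (b). After a failure it replaces $\lambda_j$ by $\max(0.1,10\lambda_j)$, which is an instance of Step 4b with $\delta=0.09$ and $M=10$. The solver also uses rescaling and a projected linesearch. These heuristics are not part of Figures 1 and 2, and neither the original theorem nor ours covers them.
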